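# Approximation Guarantees for a Simple Estimation of Distribution Algorithm on Concave Problems of Sublinear Width

Claude

*Autonomous unpublished manuscript*

**Abstract**—Time complexity results for estimation of distribution algorithms (EDAs) mostly concern individual benchmark functions. This paper gives a condition on the level sets of a problem under which the univariate marginal distribution algorithm (UMDA), with truncation selection of constant ratio, quickly gets near the global optimum. It covers every concave function of $n$ bits whose slopes lie in $[-1,1]^n$ and have Rademacher width $o(n)$, even after arbitrary perturbations of size $o(\sqrt n)$. For fixed $\varepsilon>0$, any margin in $[0,\varepsilon/10]$, and a population of at least a sufficiently large multiple of $\sqrt n$, the UMDA comes within $\varepsilon n$ of the optimum of the continuous relaxation in $O(\sqrt n)$ generations, with overwhelming probability. The condition also yields an approximation scheme with $O(n)$ evaluations for multidimensional knapsack problems with entries in $[0,1]$, $2^{o(n)}$ constraints, and capacities and total profit $\Omega(n)$. At linear width, no black-box algorithm with polynomially many queries guarantees error $o(n)$. On one concave function of sublinear width, the standard (1+1) EA stalls at about half of the optimum. Finally, we study margins on minima of $n+1$ affine functions. For polynomial populations with at least $n^2\ln^2 n$ selected individuals, the worst-case error after polynomial time is $\Theta(n/\log n)$ for every margin up to $1/n$. A suitable wider margin reduces it to $O(n^{7/8}\log^{1/4}n)$.

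**Index Terms**—Approximation, computational time complexity, concave optimization, estimation of distribution algorithms, first hitting time, margins.

## I. INTRODUCTION

Estimation of distribution algorithms (EDAs) search by sampling a probabilistic model and refitting it to the better samples. The univariate marginal distribution algorithm (UMDA) [2] does this with a product distribution. A theory of such algorithms should tell us, from the structure of a problem, whether they will work on it.

Chen, Tang, Chen, and Yao [1] posed this question in terms of the first hitting time. They proved that LeadingOnes is easy for the UMDA, that the unimodal variant BVLeadingOnes is hard, and that margins on the marginal probabilities make the variant easy again. Unimodality is therefore not enough for the original UMDA. Their paper leaves open which problem characteristics are enough, and which problems are easy for EDAs but hard for evolutionary algorithms (EAs).

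Later work gave much stronger results for particular functions. These include OneMax and LeadingOnes [3], [4], jump functions [5], and deceptive blocks [6]. A function separating the UMDA from the (1+1) EA was constructed in [7]. Closest to our setting are two results on the compact genetic algorithm. It optimizes OneMax under Gaussian noise [8], and it comes within $\varepsilon n$ of the optimum of OneMax when each fitness value has a fixed, independent Gaussian perturbation [9]. In both cases every bit has a value that is preferable on average throughout the run. This fails in constrained and max–min problems, where the preferable value depends on the currently active constraint. The area is surveyed in [10], and [11] lists combinatorial problems and a classification of problems among its open directions.

Results for arbitrary functions mainly concern limit models. They give local information, such as the stability of local optima [12] or the monotonicity of a fitness quantile [13], [14]. We are not aware of an earlier guarantee relating the finite-population UMDA to a linear or concave relaxation.

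This paper provides such a guarantee. Our condition is that each level set below the target fitness is approximately a polytope whose normals have small Rademacher width, and that one point lies deep inside all these polytopes. The algorithm knows neither the point nor the polytopes. For truncation selection of constant ratio, the results are as follows.

1) Under this condition, with depth $\varepsilon n$ and suitable population size and margin, the UMDA reaches the target in $O(\sqrt n/\varepsilon)$ generations (Theorem 2). This gives additive error $\varepsilon n$ for concave functions with bounded slopes and width $o(n)$, and a corresponding guarantee for 0–1 linear programs with bounded coefficients and linear slack.
2) Width $o(n)$ is exactly the range in which any black-box algorithm with polynomially many queries can guarantee error $o(n)$ on these concave functions (Theorems 1 and 2).
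3) The (1+1) EA with mutation rate $1/n$ has no such guarantee (Theorem 3).
4) For large polynomial populations, margins up to $1/n$ leave a worst-case error of order $n/\log n$ on minima of $n+1$ affine functions. Wider margins reduce it by a polynomial factor (Corollary 2 and Theorem 4).

When an instance is given explicitly, linear programming and randomized rounding [15] give smaller errors. Our point is that the unmodified UMDA approximates the relaxation using only the ranks of sampled bit strings.

Several ingredients come from other areas. The relative entropy potential is standard for multiplicative weights [16], which were linked to selection with recombination in [17]. The gradient interpretation of the UMDA is developed in [13]. Measuring a function by the size of its set of gradients is an idea from nonlinear large deviations [18], [19], and Lemma 3 is a boundary inequality of the type proved by Margulis [20]. The main new step is Lemma 5, which shows that truncation selection moves the model toward the deep point.

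Section II defines the problem classes and proves the black-box limits. Section III describes the approach, the algorithm, and the tools. Section IV proves the main theorem. Section V treats the (1+1) EA, Section VI treats margins, and Section VII concludes.

## II. TIME COMPLEXITY MEASURE AND PROBLEM CLASSES

### A. First Hitting Time of a Target

We maximize $f:\{0,1\}^n\to\mathbb R$, where $n\ge2$. Given a target $f^*$, the first hitting time $\tau$ is the index of the first generation containing an individual with $f(x)\ge f^*$. As in [1], a probability is *overwhelming* if it is super-polynomially close to 1.

We write $|x|$ for the number of ones, $H$ for the Hamming distance, and $\|\cdot\|$ for the Euclidean norm. The product distribution with marginals $p$ is $\mathbb P_p$. The inequalities of Hoeffding, Bernstein, and McDiarmid are used in their standard forms [21].

### B. Concave Functions and Centers

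*Definition 1:* In this paper, a *concave function with $m$ pieces* is a function
$$g(y)=\min_{1\le j\le m}(a_j\cdot y+b_j),\qquad y\in[0,1]^n,$$
with slopes $a_j\in[-1,1]^n$. Its *width* is $w(g)=\mathbb E\max_j a_j\cdot\sigma$, where $\sigma$ is uniform on $\{-1,1\}^n$. We put $\mathrm{OPT}(g)=\max_{y\in[0,1]^n}g(y)$.

A bit flip changes $g$ by at most 1. The maximal inequality for sub-Gaussian variables gives $w(g)\le\sqrt{2n\ln m}$. If the slopes span a space of dimension $k$, projecting $\sigma$ onto it gives $w(g)\le\sqrt{nk}$.

Thus the width is $o(n)$ for a minimum of $2^{o(n)}$ affine functions, and for a concave function of $o(n)$ linear statistics. Smooth concave functions with partial derivatives in $[-1,1]$ fit Definition 1 through their tangent planes at the vertices of the cube.

*Definition 2:* A point $q\in[0,1]^n$ is an *$(\varepsilon,w,\eta)$-center* of $f$ for the target $f^*$ if the following holds. For every value $\theta<f^*$ of $f$, there is a concave function $g_\theta$ of width at most $w$ such that $g_\theta(q)\ge\varepsilon n$ and, for all $x\in\{0,1\}^n$,
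$$f(x)\ge\theta\ \Rightarrow\ g_\theta(x)\ge0,\qquad g_\theta(x)>\eta\ \Rightarrow\ f(x)>\theta. \tag{1}$$

Here $\eta\ge0$. The definition depends only on the ranking induced by $f$, and it allows many local optima.

*Lemma 1:*

1) Let $g$ be concave and $|f-g|\le\eta$ on $\{0,1\}^n$. Then $f$ has an $(\varepsilon,w(g),2\eta)$-center for the target $\mathrm{OPT}(g)-\varepsilon n$.

2) Consider maximizing $c\cdot x$ subject to $a_j\cdot x\le b_j$ for $j\le m$, where $c,a_j\in[-1,1]^n$. Let $V(y)=\max_j(a_j\cdot y-b_j)$. Rank feasible points above infeasible ones, as in [22], by setting
$$f(x)=\begin{cases}c\cdot x,&V(x)\le0,\\ -n-V(x),&V(x)>0.\end{cases}$$
Suppose that the linear program
$$\mathrm{LP}_\varepsilon=\max\{c\cdot y:\ y\in[0,1]^n,\ V(y)\le-\varepsilon n\}$$
is feasible. Then $f$ has an $(\varepsilon,\sqrt{2n\ln(m+1)},0)$-center for the target $\max\{-n,\mathrm{LP}_\varepsilon-\varepsilon n\}$. Every point reaching this target is feasible.

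*Proof:* In 1), let $q$ maximize $g$, and take $g_\theta=g-\theta+\eta$. In 2), let $q$ attain $\mathrm{LP}_\varepsilon$. Take $g_\theta=-n-\theta-V$ if $\theta<-n$, and $g_\theta(y)=\min\{c\cdot y-\theta,-V(y)\}$ otherwise. The requirements follow directly from the definitions. ∎

### C. Limits for All Black-Box Algorithms

Some restriction on the width and on the perturbation is unavoidable.

*Theorem 1:* Consider any randomized black-box algorithm making $Q$ queries.

1) For each $1\le k\le n$, there is a concave function of width at most $k$, with maximum $k/4$ on $\{0,1\}^n$, on which the algorithm queries a point of positive fitness with probability at most $Qe^{-k/8}$.
2) For each $0\le\eta<n/2$, there is a function with maximum $n/2$, within $\eta$ of a concave function with one piece, on which this probability is at most $2Qe^{-2\eta^2/n}$.

*Proof:* For 1), let $x'$ be the first $k$ bits of $x$. Choose $z\in\{0,1\}^k$ uniformly and let $f(x)=G(x')$, where $G(x')=\max\{0,k/4-H(x',z)\}$. As $G$ is 1-Lipschitz,
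$$G(x')=\min_{u\in\{0,1\}^k}\big(G(u)+H(x',u)\big).$$
This is a concave function whose slopes are supported on $k$ coordinates, so its width is at most $k$.

Fix the random choices of the algorithm. Until the first nonzero answer, its queries form a fixed sequence. By Hoeffding's inequality, each of them has a nonzero value with probability at most $e^{-k/8}$. A union bound and averaging over $z$ prove 1).

For 2), choose $z\in\{0,1\}^n$ uniformly and put $g(x)=n/2-H(x,z)$. Let $f=g$ where $|g|>\eta$, and $f=0$ elsewhere. The same argument applies. ∎

Hence polynomially many queries cannot guarantee error $o(n)$ at width $\Omega(n)$, or under perturbations of size $\omega(\sqrt{n\log n})$.

## III. TIME COMPLEXITY ANALYSIS OF THE UMDA ON A CLASS OF PROBLEMS

### A. A General Approach

The approach of [1] solves a deterministic dynamic system and bounds the deviations from it. For a whole class of problems, that trajectory is unknown. We proceed in two steps instead.

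1) Condition on the selection threshold. The selected individuals then become independent samples from a level set.
2) Show that their mean reduces a relative entropy between the center and the model, whichever level set below the target occurs.

### B. Univariate Marginal Distribution Algorithm

The algorithm is given in Table I. Throughout, $M=\beta N$ for a constant $\beta\in(0,1)$, and $\alpha=\min\{\beta,1-\beta\}/2$. Implicit constants may depend on $\beta$. The margin is $\rho\in[0,1/2)$. The choices $\rho=0$ and $\rho=1/M$ are those of [1], and $\rho=1/n$ is now customary.

**TABLE I. UMDA WITH TRUNCATION SELECTION AND MARGIN $\rho$**

| Step | Operation |
|---|---|
| 0 | Set $p_0=(1/2,\dots,1/2)$. For $t=0,1,\dots$, perform steps 1–4. |
| 1 | Sample $N$ individuals independently from $\mathbb P_{p_t}$. |
| 2 | Select the best $M$, breaking ties uniformly at random. |
| 3 | Let $\tilde p$ be the mean of the selected individuals. |
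| 4 | Set $p_{t+1}=\operatorname{clip}(\tilde p)$, moving each coordinate to the nearest point of $[\rho,1-\rho]$. |

Consider a generation with model $p$. Break ties by attaching independent uniform labels from $[0,1]$ and ordering the pairs (fitness, label) lexicographically. The *threshold* $(\theta,u)$ is the $(M+1)$th best pair.

Let $s(x)$ be $1$, $1-u$, or $0$ according as $f(x)$ is above, equal to, or below $\theta$. Put $F=\mathbb E_p\,s(X)$ and $\Delta=\tilde p-p$. The threshold is *regular* if $\alpha\le F\le1-\alpha$.

*Lemma 2:*

1) Given the threshold, the selected individuals, in random order, are independent with distribution $s(x)\mathbb P_p(x)/F$.
2) The threshold is regular with probability at least $1-2e^{-2\alpha^2N}$.
3) Given a regular threshold, $\|\mathbb E\Delta\|^2\le1/(4\alpha)$. Moreover, $Z=\Delta-\mathbb E\Delta$ satisfies $\mathbb P\big(\|Z\|\ge(1+z)\sqrt{n/M}\big)\le e^{-2z^2}$ for $z\ge0$.

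*Proof:* Given the threshold and the indices of the $M$ pairs above it, these pairs are independent and conditioned only on exceeding it. This gives 1).

The variable $F$ is the probability that a fresh pair exceeds the threshold. It is therefore distributed as the $(M+1)$th smallest of $N$ uniform variables. Hoeffding's inequality for the numbers of these variables below $\alpha$ and below $1-\alpha$ gives 2).

For a unit vector $e$, the Cauchy–Schwarz inequality gives
$$e\cdot\mathbb E\Delta=\mathbb E_p[s(X)\,e\cdot(X-p)]/F\le1/(2\sqrt F).$$
Finally, $\mathbb E\|Z\|^2\le n/M$, and replacing one selected individual changes $\|Z\|$ by at most $\sqrt n/M$. McDiarmid's inequality completes 3). ∎

### C. A Boundary Inequality and a Potential

*Lemma 3:* Let $X\sim\mathbb P_p$, and suppose that a bit flip changes the function $G$ by at most $L$. If $u\le\mathbb P(G(X)>z)\le1-u$ for some $u>0$, then
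$$\mathbb P\big(z-L<G(X)\le z+L\big)\ge u/\sqrt{2n}.$$

*Proof:* Let $K=\{G>z\}$. Let $\partial K$ be the set of endpoints of edges of the cube between $K$ and its complement. This set lies in the stated window. Put $b=\mathbb P(X\in\partial K)$, and consider the martingales
$$Y_i=\mathbb P(X\in K\mid X_1,\dots,X_i),\qquad B_i=\mathbb P(X\in\partial K\mid X_1,\dots,X_i).$$
Write $X^{i\leftarrow v}$ for $X$ with bit $i$ set to $v$. Then
$$Y_i-Y_{i-1}=(X_i-p_i)\,\mathbb E\big[1_K(X^{i\leftarrow1})-1_K(X^{i\leftarrow0})\mid X_1,\dots,X_{i-1}\big].$$
Hence $|Y_i-Y_{i-1}|\le|X_i-p_i|B_{i-1}$.

Stop at the first $i$ with $B_i>2b$. The stopped version of $Y$ has variance at most $nb^2$. By Doob's maximal inequality, with probability at least $1/2$ there is no stop, and then $|Y_n-Y_0|\ge u$. Thus $nb^2\ge u^2/2$. ∎

Now fix $\varepsilon\in(0,1]$, $\rho\le\varepsilon/10$, and $q\in[\rho,1-\rho]^n$. Put
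$$\gamma=e^{-40/\varepsilon},\qquad\Gamma=\rho+\gamma\le\varepsilon. \tag{2}$$
Some marginals may converge to the wrong value, so the potential must stay finite at 0 and 1. Write $\hat y=(y+\gamma)/(1+2\gamma)$ and define
$$\Phi(p)=\sum_{i=1}^n\varphi_i(p_i),\qquad \varphi_i(y)=\hat q_i\ln\frac{\hat q_i}{\hat y}+(1-\hat q_i)\ln\frac{1-\hat q_i}{1-\hat y}.$$
For $p\in[\rho,1-\rho]^n$, let
$$h_i=-\varphi_i'(p_i)=\frac{q_i-p_i}{(p_i+\gamma)(1-p_i+\gamma)},\qquad v_i=p_i(1-p_i)h_i .$$

*Lemma 4:*

1) We have $\Phi\ge0$, $\Phi(p_0)\le n\ln2$, and $|h_i|\le1/\Gamma$. Also, $v_i=r_i(q_i-p_i)$ with $r_i\in[0,1]$.
2) For every vector $\Delta$,
$$\Phi(\operatorname{clip}(p+\Delta))-\Phi(p)\le-h\cdot\Delta+\|\Delta\|^2/(2\Gamma^2).$$
3) If $\Phi(p)\le n$, then $\|q-p-v\|_1\le\varepsilon n/4$.

*Proof:* Part 1) follows from the definitions and $|q_i-p_i|\le\max\{p_i,1-p_i\}$, with
$$r_i=\frac{p_i}{p_i+\gamma}\cdot\frac{1-p_i}{1-p_i+\gamma}.$$

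For 2), note that on $[\rho,1-\rho]$
$$0\le\varphi_i''(y)=\frac{\hat q_i}{(y+\gamma)^2}+\frac{1-\hat q_i}{(1-y+\gamma)^2}\le\Gamma^{-2}.$$
Extend $\varphi_i$ beyond this interval by its tangent lines. The extension is convex, has a $\Gamma^{-2}$-Lipschitz derivative, and has its minimum at $q_i$. Clipping therefore does not increase it, and Taylor's formula gives 2).

For 3), we bound $(1-r_i)|q_i-p_i|$. If $\sqrt\gamma\le p_i\le1-\sqrt\gamma$, then $1-r_i\le2\sqrt\gamma$. Otherwise assume by symmetry that $p_i<\sqrt\gamma$. Then $\hat p_i\le2\sqrt\gamma$, so
$$\varphi_i(p_i)\ge\hat q_i\ln(1/\hat p_i)-\ln2\ge19\hat q_i/\varepsilon-\ln2 .$$
Also, $|q_i-p_i|\le\hat q_i+2\sqrt\gamma$. In both cases,
$$(1-r_i)|q_i-p_i|\le2\sqrt\gamma+\frac{\varepsilon}{19}\big(\varphi_i(p_i)+\ln2\big).$$
The sum over $i$ is at most $\varepsilon n/10+2\varepsilon n/19\le\varepsilon n/4$. ∎

## IV. WORST CASE ANALYSIS OF THE UMDA ON PROBLEMS WITH A CENTER

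For a problem with an $(\varepsilon,w,\eta)$-center, put
$$\kappa=\max\Big\{\frac{\ln n}{\sqrt n},\ \frac{\eta}{\sqrt n},\ \frac{w^2}{n^2}\Big\}.$$

*Theorem 2:* For every $\beta\in(0,1)$ there is a constant $C$ with the following property. Let $0<\varepsilon\le1$, and let $f$ have an $(\varepsilon,w,\eta)$-center for the target $f^*$. Let $0\le\rho\le\varepsilon/10$ and $\Gamma=\rho+e^{-40/\varepsilon}$. If
$$\Gamma^4\ge C\kappa\qquad\text{and}\qquad M\ge C\sqrt n/\Gamma^3, \tag{3}$$
then, with probability at least $1-e^{-\sqrt n}$, the UMDA satisfies
$$\tau\le\frac{800\sqrt n}{\alpha\varepsilon}.$$

We work under these hypotheses, with $C$ sufficiently large in terms of $\beta$. Let $q$ be the center clipped to $[\rho,1-\rho]^n$, so that $g_\theta(q)\ge0.9\,\varepsilon n$. Define $\Phi$, $h$, and $v$ from this $q$, and put
$$d=\alpha\varepsilon\sqrt n/200 .$$

*Lemma 5:* Let $p\in[\rho,1-\rho]^n$ satisfy $\Phi(p)\le n$. For every regular threshold with $\theta<f^*$,
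$$\mathbb E_p\big[s(X)\,h\cdot(X-p)\big]\ge d .$$

*Proof:* The left side is the derivative of $\mathbb E_p\,s(X)$ in the direction $v$. We estimate it through a finite step, which is long enough to average out the effects of single bits and short enough for a linear approximation. Let $g=g_\theta$, with slopes $a_j$, and set
$$\delta=\frac{\alpha\varepsilon\Gamma}{200\sqrt n},\qquad p'=p+\delta v,\qquad D=\delta\varepsilon n .$$
Each $p_i'$ lies between $p_i$ and $q_i$. We have $\delta\le\varepsilon/20$ and $D\le\min\{\sqrt n,\varepsilon n\}$. By (2) and (3),
$$\varepsilon D\ge\frac{\alpha C}{200}\max\{\ln n,\eta\},\qquad w\le\frac{\Gamma^2n}{\sqrt C}.$$
For large $C$ it follows that
$$D\ge600/\alpha,\quad\eta\le D/10,\quad e^{-\varepsilon D/105}\le1/n,\quad 2w/\Gamma\le\varepsilon n/20. \tag{4}$$

*Step 1: A coupling.* With independent uniform variables $U_i$, let $X_i=1\{U_i<p_i\}$ and $X_i'=1\{U_i<p_i'\}$. We condition on $X'$, because concavity then bounds $g(X)$ through a single piece of $g$.

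Given $X'$, the bits of $X$ are independent. The difference $X_i'-X_i$ equals $\operatorname{sgn}v_i$ with probability $\delta\pi_i$ and is zero otherwise, where
$$\pi_i=\begin{cases}v_iX_i'/p_i',&v_i>0,\\ |v_i|(1-X_i')/(1-p_i'),&v_i<0,\\0,&v_i=0.\end{cases}$$
The $\pi_i$ are independent, have means $|v_i|\le1$, and lie in $[0,1/\Gamma]$.

Put $W_i=\pi_i\operatorname{sgn}v_i-(q_i-X_i')$. The $W_i$ are independent, and each ranges over an interval of length at most $2/\Gamma$. By Lemma 4,
$$\|\mathbb EW\|_1=\|v-(q-p)+\delta v\|_1\le0.3\,\varepsilon n .$$
Let $W'$ be an independent copy of $W$, and let $\sigma$ be a vector of independent random signs. Symmetrization gives
$$\mathbb E\max_ja_j\cdot(\mathbb EW-W)\le\mathbb E\max_j\sum_ia_{j,i}\sigma_i|W_i'-W_i|\le2w/\Gamma .$$
The last inequality holds because $\mathbb E_\sigma\max_j\sum_ia_{j,i}\sigma_it_i$ is convex and even in each $t_i$, and hence nondecreasing in $|t_i|$.

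Call $X'$ *typical* if
$$a_j\cdot W\ge-0.4\,\varepsilon n\ \text{ for all }j,\qquad\text{and}\qquad\sum_i\pi_i\le2n .$$
By (4) and the inequalities of McDiarmid and Hoeffding, $X'$ fails to be typical with probability at most $e^{-\varepsilon^2\Gamma^2n/800}+e^{-2\Gamma^2n}$. By (3), this is at most $1/n$.

*Step 2: The coupling raises $g$.* Fix a typical $X'$ with $g(X')\le\eta$. Let $a$ be the slope of a piece attaining the minimum at $X'$. Then
$$g(X)\le g(X')-a\cdot(X'-X),\qquad a\cdot(q-X')\ge g(q)-g(X')\ge0.8\,\varepsilon n .$$
Given $X'$, the sum $a\cdot(X'-X)$ has mean
$$\delta\big(a\cdot W+a\cdot(q-X')\big)\ge0.4\,D$$
and variance at most $2\delta n=2D/\varepsilon$. Its terms are independent and deviate from their means by at most 1.

By Bernstein's inequality, the sum is at least $D/5$, except with probability at most $e^{-\varepsilon D/105}\le1/n$. When it is at least $D/5$, we have $g(X)\le\eta-D/5\le-D/10$. Therefore
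$$\mathbb P\big(g(X')\le\eta\ \text{ and }\ g(X)>-D/10\big)\le2/n .$$
By (1), $s=1$ wherever $g>\eta$. Hence
$$\mathbb E\,s(X')\ge\mathbb P\big(g(X)>-D/10\big)-2/n. \tag{5}$$

*Step 3: The gain in probability.* By (1), $\mathbb P(g(X)\ge0)\ge F\ge\alpha$. Let $J=\lfloor D/20-1/2\rfloor$, so that $D/25\le J\le\sqrt n$. The intervals $(-2j-1,-2j+1]$ for $1\le j\le J$ are disjoint and lie in $(-D/10,0)$.

If $\mathbb P(g(X)>-2j)>1-\alpha/2$ for some $j\le J$, then $\mathbb P(g(X)>-D/10)\ge F+\alpha/2$. Otherwise Lemma 3 shows that $g(X)$ falls in each interval with probability at least $\alpha/(3\sqrt n)$. In either case,
$$\mathbb P\big(g(X)>-D/10\big)\ge F+\frac{\alpha D}{75\sqrt n}.$$
Together with (4) and (5), this gives
$$\mathbb E\,s(X')-F\ge\frac{\alpha D}{100\sqrt n}=2\delta d. \tag{6}$$

*Step 4: From the finite step to the derivative.* The density of $\mathbb P_{p'}$ with respect to $\mathbb P_p$ is
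$$L(x)=\prod_i\big(1+\delta h_i(x_i-p_i)\big).$$
This remains true if some $p_i$ is 0 or 1, since then $p_i'=p_i$. Let
$$I=\sum_ih_i^2p_i(1-p_i)=h\cdot v\le n/\Gamma,$$
so that $\delta^2I\le1$. Products of the centered bits over distinct index sets are orthogonal. Thus
$$\mathbb E_p\big(L(X)-1-\delta h\cdot(X-p)\big)^2\le e^{\delta^2I}-1-\delta^2I\le(\delta^2I)^2 .$$
As $0\le s\le1$, we obtain
$$\mathbb E\,s(X')-F\le\delta\,\mathbb E_p[s(X)\,h\cdot(X-p)]+\delta^2n/\Gamma .$$
Since $\delta n/\Gamma=d$, comparison with (6) proves the lemma. ∎

*Proof of Theorem 2:* We show that $e^{\Phi/d}$ contracts in expectation until the target is hit. Write $\Phi_t=\Phi(p_t)$, and consider a generation with $\Phi_t\le n$.

First condition on a regular threshold with $\theta<f^*$. Lemmas 2 and 5 give $h\cdot\mathbb E\Delta\ge d/F\ge d$. By Lemma 2 and (3), $\|\mathbb E\Delta\|^2/\Gamma^2\le d/4$. Lemma 4 now yields
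$$\frac{\Phi_{t+1}-\Phi_t}{d}\le-\frac34+\xi_1+\xi_2,\qquad\xi_1=-\frac{h\cdot Z}{d},\quad\xi_2=\frac{\|Z\|^2}{\Gamma^2d}.$$

A selected individual $Y$ has density at most $1/\alpha$ with respect to $\mathbb P_p$. Therefore
$$\mathbb P(|h\cdot(Y-p)|>z)\le(2/\alpha)e^{-2z^2\Gamma^2/n}.$$
Centering and averaging $M$ independent copies multiplies a sub-Gaussian norm by $O(M^{-1/2})$ [23, Sec. 2.6]. So $\xi_1$ has sub-Gaussian norm $O(1/(\varepsilon\Gamma\sqrt M))$, which is $O(C^{-1/2})$ by (3). By Lemma 2, $\xi_2$ has sub-exponential norm $O(n/(M\Gamma^2d))=O(1/C)$.

For large $C$, both $\mathbb Ee^{2\xi_1}$ and $\mathbb Ee^{2\xi_2}$ are thus at most $e^{1/4}$. By the Cauchy–Schwarz inequality, the conditional expectation of $e^{(\Phi_{t+1}-\Phi_t)/d}$ is at most $e^{-1/2}$.

For any threshold, $(\Phi_{t+1}-\Phi_t)/d\le n/(\Gamma d)\le\alpha^2N$ by (3). Irregular thresholds therefore contribute at most $2e^{-\alpha^2N}\le0.1$ to the expectation. If the generation misses the target, then $\theta<f^*$. Altogether, when $\Phi_t\le n$,
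$$\mathbb E\big[e^{(\Phi_{t+1}-\Phi_t)/d}\,1\{\text{generation }t\text{ misses the target}\}\mid p_t\big]\le3/4 .$$

Let $E_t$ be the event that $\tau\ge t$ and $\Phi_0,\dots,\Phi_{t-1}\le n$. Since $\Phi_0\le0.7n$, induction gives
$$\mathbb E\big[e^{\Phi_t/d}1_{E_t}\big]\le(3/4)^te^{0.7n/d}.$$
Markov's inequality yields $\mathbb P(E_t,\ \Phi_t>n)\le(3/4)^te^{-0.3n/d}$. For $T=\lceil4n/d\rceil$, we also get $\mathbb P(E_T)\le e^{-0.3n/d}$, because $\Phi_T\ge0$.

If $\tau\ge T$, then either $E_T$ holds, or $E_t$ and $\Phi_t>n$ hold for some $t\ge1$. Hence
$$\mathbb P(\tau\ge T)\le4e^{-0.3n/d}\le e^{-\sqrt n}.$$
Finally, $T-1\le4n/d=800\sqrt n/(\alpha\varepsilon)$. ∎

*Corollary 1:* Fix $\beta$ and $\varepsilon\in(0,1]$. Let $0\le\rho\le\varepsilon/10$ and $M\ge C'\sqrt n$, for a suitable constant $C'=C'(\beta,\varepsilon)$. With overwhelming probability, the UMDA achieves the following within $O(\sqrt n)$ generations.

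1) If $g$ is concave of width $o(n)$ and $\max_x|f(x)-g(x)|=o(\sqrt n)$, it samples a point with $f(x)\ge\mathrm{OPT}(g)-\varepsilon n$.
2) For a program as in Lemma 1, with $2^{o(n)}$ constraints and $\mathrm{LP}_\varepsilon$ feasible, it samples a feasible point with $c\cdot x\ge\mathrm{LP}_\varepsilon-\varepsilon n$.

For $M=\Theta(\sqrt n)$, this takes $O(n)$ fitness evaluations.

*Proof:* Here $\kappa\to0$ and $\Gamma\ge e^{-40/\varepsilon}$. Apply Lemma 1 and Theorem 2. ∎

Without margins, our constant $C'$ is exponential in $1/\varepsilon$. With $\rho=\varepsilon/10$, the theorem gives $O(n/\varepsilon^4)$ evaluations.

Two classical problems illustrate the corollary.

- *Closest string.* Given strings $z_1,\dots,z_m$, the fitness $-\max_jH(x,z_j)$ is concave with $m$ pieces. For $m=2^{o(n)}$, the UMDA finds a string whose radius is within $\varepsilon n$ of the optimum.
- *Multidimensional knapsack.* Let all entries lie in $[0,1]$, and suppose that $b_j\ge\zeta n$ for all $j$ and $\sum_ic_i\ge\zeta n$, with a constant $\zeta\in(\varepsilon,1]$. The point $(\zeta,\dots,\zeta)$ shows that $\mathrm{LP}_0\ge\zeta^2n$. Scaling an optimal point shows that $\mathrm{LP}_\varepsilon\ge(1-\varepsilon/\zeta)\mathrm{LP}_0$. With $2^{o(n)}$ constraints, the UMDA therefore finds a feasible packing of profit at least $(1-2\varepsilon/\zeta^2)\mathrm{LP}_0$.

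## V. ANALYSIS OF THE (1+1) EA ON A CONCAVE PROBLEM

The (1+1) EA starts from a uniform string. In each step it flips every bit with probability $1/n$, and it keeps the result if the fitness does not decrease. We show that it has no guarantee like Corollary 1, even without perturbations.

Let $k$ be even and $n=k^6$. Divide the bits into $k$ blocks of length $\ell=k^5$, and let $n_i(x)$ count the ones in block $i$. Define
$$R(x)=\min_r\sum_{i=1}^k|n_i(x)-r|,\qquad\mathrm{EvenBlocks}(x)=\frac{|x|-10R(x)}{11}.$$
The value $R(x)$ is the sum of the $k/2$ largest counts minus the sum of the others. So EvenBlocks is concave with at most $2^k$ pieces, and $\mathrm{OPT}=n/11$ is attained by the all-ones string. By Corollary 1, the UMDA can reach $0.99\,\mathrm{OPT}$ with $O(n)$ evaluations.

*Theorem 3:* With probability $1-o(1)$, the (1+1) EA on EvenBlocks has fitness at most $(1/2+o(1))\mathrm{OPT}$ throughout its first $2^{n^{1/6}}$ steps.

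*Proof:* The EA equalizes the blocks before making much progress, and then cannot change their counts. Call $x$ *central* if all counts lie in $[\ell/4,3\ell/4]$. Let $x$ be central with $R(x)>0$. Let $r$ be an integer median of the counts, and let $u\ge1$ be the number of blocks whose count differs from $r$.

At least $u\ell/4$ single-bit flips move such a count toward $r$. Each lowers $R$ and is accepted. Thus $R$ decreases with probability at least $u/(11k)$.

An accepted mutation of $j$ bits raises the integer $R$ by at most $j/10$, so an increase requires $j\ge10$. Suppose that $u<k/4$, that $j<k/4$, and that the mutation misses the $u$ deviating blocks. Then $r$ remains a median, and $R$ grows by the sum of the absolute changes of the counts. Such a mutation is accepted only if no count changes.

Given that $j$ bits flip, an increase therefore has probability at most $4ju/k$. This bound is trivial if $u\ge k/4$ or $j\ge k/4$. The expected increase is at most
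$$\sum_{j\ge10}\frac1{j!}\cdot\frac{4ju}{k}\cdot\frac j{10}\le\frac{u}{1000k}.$$
So $R$ falls by at least $1/(12k)$ per step in expectation.

Let $T$ be the first time at which $R=0$ or the string is not central. Initially $\mathbb ER\le k\sqrt\ell/2$, so the additive drift theorem gives $\mathbb ET\le6k^{4.5}$. By Wald's identity and Markov's inequality, at most $k^{4.75}=o(\ell)$ bits are flipped up to time $T$, with probability $1-o(1)$. With the same probability, all initial counts are $(1/2+o(1))\ell$. In that case $R=0$ and $|x|=(1/2+o(1))n$ at time $T$.

Once $R=0$, the median argument shows that changing a count requires at least $k/2$ simultaneous flips. This occurs within $2^k$ steps with probability at most $2^k/(k/2)!=o(1)$. As the fitness never decreases, the theorem follows. ∎

## VI. NARROW AND WIDE MARGINS

In Theorem 2, the margin determines how small $\varepsilon$ may be.

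*Corollary 2:* Let the fitness be a concave function $g$ with at most $e^{\sqrt n}$ pieces, and let $M\ge n$. The following hold with overwhelming probability.

1) For every $\rho\in[0,1/n]$, the UMDA reaches $\mathrm{OPT}(g)-O(n/\log n)$ within $O(\sqrt n\log n)$ generations.
2) For a suitable $\rho=\Theta(n^{-1/8}\log^{1/4}n)$, it reaches $\mathrm{OPT}(g)-O(n^{7/8}\log^{1/4}n)$ within $O(n^{5/8})$ generations.

*Proof:* For large $n$ we have $\kappa=\ln n/\sqrt n$. In 1), take $\varepsilon=640/\ln n$, so that $\Gamma\ge n^{-1/16}$. In 2), take $\rho=(C\kappa)^{1/4}$ and $\varepsilon=10\rho$. In both cases (3) holds for large $n$. ∎

We now show that the first error bound is tight. As in BVLeadingOnes [1], some bits are driven to the wrong value while the others are still being optimized. Here, however, correcting them pays only if logarithmically many change together, which narrow margins do not allow.

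Let $\nu=c_0/\ln n$, where $c_0=c_0(\beta)>0$ is fixed below, and let $k=2\lfloor(\log_2n)/2\rfloor$. Let $\mathcal A$ consist of $k$ groups of $\lfloor\nu n/(8k)\rfloor$ bits each. Let $\mathcal B$ contain the remaining bits, so $|\mathcal B|\ge n/2$ for large $n$.

Let $u$ be the number of ones in $\mathcal A$. Split it as $u=u^-+u^+$, where $u^-$ counts the ones in the $k/2$ groups with the fewest ones. Define
$$z=\nu\big(|x_{\mathcal B}|-\tfrac34|\mathcal B|\big),\qquad g=\min\{z-u/2,\ u^--u^+/2\}.$$
This function is concave with at most $\binom{k}{k/2}+1\le n+1$ pieces. The all-ones string has fitness $|\mathcal A|/4=\Omega(n/\log n)$.

We compare $g$ with
$$g_0=\min\{z,0\}-u/2\le0 .$$
The two functions agree whenever $z\le0$ or $u\le k/2$.

*Lemma 6:* There is a constant $c_1>0$, depending only on $\beta$, such that the following holds for large $n$. Consider a generation on $g_0$ with model $p$, where $p_i\le y\le1/2$ for all $i\in\mathcal A$. Given a regular threshold, $\mathbb E\tilde p_i\le(1-2\lambda)p_i$ for all $i\in\mathcal A$, where we may take

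1) $\lambda=c_1/\sqrt{|\mathcal A|y+\nu^2n}$ if $\|p-p_0\|^2\le n/200$;
2) $\lambda=c_1/\sqrt n$ if $y\le2/n$.

The proof is given in the Appendix.

*Theorem 4:* Let $0\le\rho\le1/n$ and $n^2\ln^2n\le M\le n^{O(1)}$. With overwhelming probability, every individual sampled by the UMDA on $g$ in its first $n^{\Omega(\log\log n)}$ generations has fitness at most 0. Its error is thus $\Omega(n/\log n)$.

*Proof:* Couple the runs on $g$ and $g_0$. It suffices to show that every individual in the run on $g_0$ has $z\le0$ or $u\le k/2$. Put
$$c_2=\sqrt{\alpha/200},\qquad T_0=\lfloor c_2\sqrt n\rfloor,\qquad c_0=c_1c_2/2.$$

By Lemma 2, except with probability $e^{-\Omega(n)}$, a generation has a regular threshold and satisfies
$$\|p_{t+1}-p_t\|\le\|\Delta\|\le1/(2\sqrt\alpha)+1\le1/\sqrt\alpha.$$
Then $\|p_t-p_0\|^2\le n/200$ for $t\le T_0$, and so $\sum_{i\in\mathcal B}p_{t,i}\le0.6|\mathcal B|$. In these generations an individual has $z>0$ with probability $e^{-\Omega(n)}$.

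Define $y_0=1/2$ and $y_{t+1}=\max\{2/n,(1-\lambda_t)y_t\}$, where
$$\lambda_t=\begin{cases}c_1/\sqrt{|\mathcal A|y_t+\nu^2n},&t<T_0,\\ c_1/\sqrt n,&t\ge T_0.\end{cases}$$
Before time $T_0$, and while it exceeds $2/n$, this sequence spends at most $1+(\sqrt{|\mathcal A|2^{-j}}+\nu\sqrt n)/c_1$ steps in $(2^{-j-1},2^{-j}]$. The sum of these bounds over $1\le j\le\log_2n$ is at most
$$\Big(\frac{c_0}{c_1\ln2}+o(1)\Big)\sqrt n<T_0 .$$
Hence $y_t=2/n$ for all $t\ge T_0$.

We maintain inductively that $p_{t,i}\le y_t$ for all $i\in\mathcal A$. Given a regular threshold, $M\tilde p_i$ is binomial. By Lemma 6, its mean is at most $M(1-2\lambda_t)y_t$. Since $y_t\ge2/n$ and $\lambda_t\ge c_1/\sqrt n$, Bernstein's inequality gives
$$\mathbb P\big(\tilde p_i>(1-\lambda_t)y_t\big)\le e^{-My_t\lambda_t^2/2}\le e^{-c_1^2\ln^2n}.$$
Clipping preserves the bound $y_{t+1}$, because $\rho\le1/n$.

For $t\ge T_0$ we then have $\sum_{i\in\mathcal A}p_{t,i}\le1$. So an individual has $u>k/2$ with probability at most $1/(k/2)!=n^{-\Omega(\log\log n)}$.

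As $N$ is polynomial, the total failure probability per generation is $n^{-\Omega(\log\log n)}$. A union bound over $n^{c\log\log n}$ generations, for a small constant $c>0$, completes the proof. ∎

For these population sizes, the worst-case error on concave functions with $n+1$ pieces is therefore $\Theta(n/\log n)$ without margins, with the margin $1/M$, and with the margin $1/n$. On the function $g$ above, all three variants stay at fitness at most 0. The wide margin of Corollary 2 reaches $(1-o(1))\mathrm{OPT}(g)$.

## VII. CONCLUSION

We identified a problem characteristic that makes the UMDA efficient: level sets that are close to polytopes of sublinear width with a common deep point. With constant selection ratio and suitable population size, the UMDA approximates concave functions with bounded slopes, and 0–1 programs with bounded coefficients and linear slack, whenever the width is $o(n)$. For concave functions this is the full range of widths in which black-box approximation to error $o(n)$ is possible. The standard (1+1) EA already fails inside this range.

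The analysis also gives margins a second role. Narrow margins repair single wrongly converged bits, as in [1]. On concave problems they do not improve the order of the worst-case error for large polynomial populations, whereas wide margins improve it polynomially.

Our guarantees are additive and do not give exact optima in general. We do not claim that the exponent $7/8$ is optimal. Its best value, and guarantees for sparse programs with capacities far below $n$, remain open.

## APPENDIX

We use the following local limit theorem [24], [25]. There is an absolute constant $C_0$ such that every sum $S$ of independent Bernoulli variables, with mean $\mu$ and variance $\varsigma^2>0$, satisfies
$$\Big|\varsigma\,\mathbb P(S=j)-(2\pi)^{-1/2}e^{-(j-\mu)^2/(2\varsigma^2)}\Big|\le C_0/\varsigma$$
for all integers $j$. In particular, if $\varsigma\to\infty$, every integer within $O(\varsigma)$ of $\mu$ has probability $\Omega(1/\varsigma)$.

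*Proof of Lemma 6:* Write $s(x)=\chi(g_0(x))$, where $\chi$ is nondecreasing, equals 0 below $\theta$, and equals 1 above $\theta$. Put
$$\psi(r)=\chi(r)-\chi(r-1/2)\ge0,\qquad\Lambda=\mathbb E_p\,\psi\big(g_0(X^{i\leftarrow0})\big).$$
Setting bit $i\in\mathcal A$ to 1 lowers $g_0$ by exactly $1/2$. By Lemma 2,
$$\mathbb E\tilde p_i=p_i\big(1-(1-p_i)\Lambda/F\big)\le p_i(1-\Lambda/2).$$
It remains to bound $\Lambda$ from below. All implicit constants below depend only on $\beta$.

*Case 1.* Here $z\le0$ except with probability $e^{-\Omega(n)}$, and $\operatorname{Var}|X_{\mathcal B}|\ge|\mathcal B|/4-n/200\ge n/10$. Let $u'$ count the ones in $\mathcal A\setminus\{i\}$. Then
$$\Lambda\ge\mathbb E\,\psi(z-u'/2)-e^{-\Omega(n)}.$$
The summands $z$ and $-u'/2$ are independent. Let $\varsigma^2$ be the larger of their variances. Then $\varsigma\to\infty$ and $\varsigma^2\le|\mathcal A|y+\nu^2n$.

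Regularity gives $\mathbb P(g_0\ge\theta)\ge\alpha$ and $\mathbb P(g_0\le\theta)\ge\alpha$. By Chebyshev's inequality, $\theta$ is within $O(\varsigma)$ of $\mathbb E(z-u'/2)$.

With probability at least $3/4$, the summand of smaller variance is within $2\varsigma$ of its mean. Condition on such a value. The other summand is an affine image of a Bernoulli sum, on a lattice of spacing $\ell\in\{\nu,1/2\}$. By the local limit theorem, $z-u'/2$ takes each point of the resulting lattice in $[\theta,\theta+1/2]$ with probability $\Omega(\ell/\varsigma)$.

The function $\psi$ vanishes outside this interval, and its sum over the lattice is at least $1/(4\ell)$. For $\ell=1/2$ the sum telescopes to 1. For $\ell=\nu$ the bound follows from $\psi=1$ on $(\theta,\theta+1/2)$. Hence $\Lambda=\Omega(1/\varsigma)$.

*Case 2.* Now $\mathbb P(u>0)\le2|\mathcal A|/n=o(1)$. Let $G=\min\{z,0\}$. For large $n$ we have $\alpha/2\le\mathbb E\chi(G)\le1-\alpha/2$. Since $G$ is independent of the bits in $\mathcal A$,
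$$\Lambda\ge\tfrac12\,\mathbb E\big[\chi(G)\,1\{G<\theta+1/2\}\big].$$
If $\mathbb P(G>\theta+1/4)<\alpha/4$, the expectation is at least $\alpha/4$.

Otherwise $\alpha/4\le\mathbb P(G>\theta+1/4)\le1-\alpha/2$. A bit flip changes $G$ by at most $\nu<1/4$, so Lemma 3 gives
$$\mathbb P(\theta<G<\theta+1/2)\ge\frac{\alpha}{4\sqrt{2n}}.$$
In both cases $\Lambda=\Omega(1/\sqrt n)$. ∎
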